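\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{From Policy Rollouts to Certificates under Turnover Costs}\\[0.35em]
\large A Worst-Case Fourth-Root Law for Interior Policies\\ in Bounded Log-Euler Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal--dual bracket locates an optimal portfolio policy only as well as its dual is tight. We determine how tight an efficiently checkable bracket can be when trading is costly. The setting is a log-Euler market with bounded coefficients and leverage, constant relative risk aversion $\gamma\ge1$, a proportional charge on changes in portfolio weights, and no terminal liquidation charge. Suppose that a policy has loss $G$, stays at distance $\kappa>0$ from the position constraints, and has trading costs with bounded conditional exponential moments. Its own rollouts then give a valid loss bound of order $\sqrt G+(G/\kappa)\log(e/\kappa)$, with no dual training. The constant is independent of the numbers of assets, dates, and state variables. For fixed $\kappa$, the bound gives a policy radius of order $G^{1/4}$ and certifies each current no-trade decision whose margin exceeds that order. These exponents, and the term $G/\kappa$, are optimal in the worst case over markets whose dimension may grow polynomially in the inverse loss. Any certificate that improves one of them by a power needs a stretched-exponential product of witness length and simulator calls, however the witness was trained. When the drift is given by a circuit, a polynomial-size improvement would imply $\mathrm{PSPACE}=\mathrm{MA}$.
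\end{abstract}

\section{Introduction}

A numerical solver delivers a trading rule, and its user wants to know how far that rule is from optimal. With transaction costs, the user also wants to know whether a decision to leave an asset untouched is shared by the optimal rule.

For frictionless constrained portfolios, \citet{Huh} converts a value bracket into statements of this kind. A residual $\cR$ that bounds the loss $G$ gives a policy radius of order $\sqrt{\cR}$, and a paired relaxation identifies binding constraints. Both conclusions are useful only when $\cR$ is small. That paper finds the learning of a tight dual to be the obstacle in high dimension, and it leaves transaction costs open. We study the two issues together:
\[
\text{the true loss }G\text{ is small}
\quad\Longrightarrow\quad
\begin{cases}
\text{how small a residual can be obtained efficiently?}\\
\text{can a better-trained dual improve it?}
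\end{cases}
\]

For the bounded log-Euler markets of Section~\ref{sec:setup}, and for policies that keep a fixed distance from the position constraints, the dimension-free orders are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& Value loss & Policy radius & No-trade margin\\
\midrule
If $G$ were known & $G$ & $G^{1/2}$ & $G^{1/2}$\\
Efficiently certifiable, worst case & $G^{1/2}$ & $G^{1/4}$ & $G^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
The second row is attained by a dual read off the policy's rollouts. No dual network of polynomial size improves its exponents, even if the trainer knows the market completely.

The square root has a simple source. Suppose that the deployed policy holds a benchmark, and that some other assets offer a small extra return $\xi$. If a dynamic strategy in those assets replicates the benchmark, the policy loses order $\xi$. If every such strategy has substantial tracking error, it loses only order $\xi^2$. We construct markets in which there is no short proof that replication is impossible.

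\paragraph{Relation to dual bounds.}
Duals generated by a candidate policy go back to \citet{HKW}. \citet{BS11,BS14} develop gradient penalties for transaction costs and for convex dynamic programs, and show that suitable penalties are tight at an optimum. \citet{Boyd} give convex-optimization bounds for multiperiod trading. Our marginal values play the role of the shadow prices of \citet{CK} and \citet{CMS}. A square-root relation between a linearization gap and the true gap is familiar from the Frank--Wolfe method \citep{LJ}. Here the linearized problem is itself a stochastic control problem, so that gap is not directly computable. We replace it by a pathwise maximum and bound the maximum by the true loss.

\paragraph{Relation to complexity results.}
\citet{CG} approximate optimal stopping values at a dimension-free cost that is exponential in the inverse accuracy. \citet{YW} obtain polynomial-size neural dual martingales for optimal switching under structural assumptions. \citet{WR} identify limits to certifying stopping policies from logged trajectories. Our lower bound permits restarts and an untrusted witness. Hardness of sequential stochastic optimization is classical \citep{Pap,DS}, and we claim no novelty for hardness as such. Our hard games come from interactive proofs \citep{LFKN,Sh92,Shen} and from secret sharing on a tree \citep{Sh79,Mossel}. Witnesses are handled by the standard method of amplifying and then guessing them \citep{Klauck}. The new step is an embedding whose exponents match those of an explicit certificate.

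\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{A residual controlled by the true loss.} Theorems~\ref{thm:valid} and~\ref{thm:tight} give a valid residual and bound it in terms of $G$ and the constraint slack.
\item \textbf{Finite-sample policy and no-trade certificates.} Theorem~\ref{thm:sample} estimates the residual with a path budget that is logarithmic in the number of assets.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that the exponents are optimal, already in factor models with nondegenerate idiosyncratic risk and bounded Sharpe ratios.
\end{enumerate}

\paragraph{Scope.}
All statements concern the declared grid. Costs are charged on changes in target weights, and terminal positions are marked to market. The upper bound needs a moment condition on the deployed policy's costs and positive slack in the position constraints. Theorem~\ref{thm:lower} shows that slack cannot be dispensed with for general polyhedra. The lower bounds are worst-case statements in growing dimension. Proofs are collected in the Electronic Companion.

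\section{Same-grid market with turnover costs}
\label{sec:setup}

There are $K$ periods of length $h=T/K$ and a filtration $(\F_k)_{k=0}^K$ with $\F_0$ trivial. Write $\E_k=\E[\,\cdot\mid\F_k]$. The shock $\Delta W_k\sim N(0,hI)$ is $\F_{k+1}$-measurable and independent of $\F_k$. The drift $b_k\in\R^n$ and loading matrix $A_k$ are $\F_k$-measurable, and $\Sigma_k=A_kA_k^\top$. No Markov or smoothness property is required. The interest rate is zero.

A policy is an adapted sequence $\pi_0,\dots,\pi_{K-1}$ in a closed convex set $\cK$ containing $0$. The inherited portfolio $\pi_{-1}\in\cK$ is given, and $\Delta\pi_k=\pi_k-\pi_{k-1}$. For a cost rate $\lambda>0$, wealth starts at $X_0=1$ and follows
\begin{equation}
\label{eq:wealth}
\log\frac{X_{k+1}}{X_k}
=\Big(\pi_k^\top b_k-\tfrac12\pi_k^\top\Sigma_k\pi_k\Big)h
+\pi_k^\top A_k\Delta W_k-\lambda|\Delta\pi_k|_1 .
\end{equation}
This is the simulator of \citet{Huh} with a turnover charge added. The objective is the log certainty equivalent
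\[
J(\pi)=\frac1{1-\gamma}\log\E X_K^{1-\gamma}\quad(\gamma>1),
\qquad J(\pi)=\E\log X_K\quad(\gamma=1).
\]
For $\gamma=1$ this is the multiperiod mean--variance criterion with proportional costs.

From now on, $\pi$ is the deployed policy and $X$ is its wealth. Its loss and remaining turnover are
\[
G=\sup_{\pi'}J(\pi')-J(\pi),\qquad \tau_k=\sum_{l\ge k}|\Delta\pi_l|_1 .
\]

\begin{assumption}[Bounded market and costs]
\label{ass}
For some $L\ge1$, we have $T\le L$ and $|x|_1\le L$ on $\cK$. Almost surely, for all $i$ and $k$,
\[
|b_k^i|\le L,\qquad \Sigma_k^{ii}\le L,\qquad \E_k e^{2\gamma\lambda\tau_k}\le L .
\]
\end{assumption}

Assumption~\ref{ass} is in force throughout. Its last condition holds, for example, if the deployed policy has a fixed turnover budget. The letters $C,C_1,c$ denote positive constants that can be computed from $(\gamma,\lambda,L)$. An optimal policy exists by Lemma~\ref{lem:turnover}, and $\pi^\star$ denotes any one of them.

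The policy has \emph{slack} $\kappa\in[0,1]$ if, almost surely, $\pi_k+d\in\cK$ for all $k$ and all $|d|_1\le\kappa$. Slack concerns positions only, so the policy may refrain from trading as often as it likes. Under a leverage cap, $\kappa$ can be independent of $n$. On the long-only simplex it is at most $1/(n+1)$.

Distances are measured under the deployed policy's utility-weighted law:
\[
\frac{d\Q}{d\mathbb P}=\frac{X_K^{1-\gamma}}{\E X_K^{1-\gamma}},
\qquad
\|\delta\|^2=\EQ\sum_k h\,\delta_k^\top\Sigma_k\delta_k .
\]
With $w_k=(X_K/X_k)^{1-\gamma}$, we have $\EQ_k[\,\cdot\,]=\E_k[w_k\,\cdot\,]/\E_kw_k$.

\section{Policy-generated duality and the trade ledger}

\subsection{Marginal values and an exact identity}

Define
\[
g_k=(b_k-\Sigma_k\pi_k)h+A_k\Delta W_k,\qquad
N_k=\sum_{l\ge k}g_l,\qquad p_k=\EQ_kN_k .
\]
Thus $p_k^i$ is the marginal value of holding more of asset $i$ from date $k$ to the horizon. Estimating it requires rollouts of $\pi$, but no derivative of the policy or the coefficients.

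The ledger entry of a trade $x$ at date $k$, and the total ledger of a policy $\pi'$, are
\[
\psi_k(x)=\lambda|x|_1-p_k^\top x,\qquad
S(\pi')=\EQ\sum_k\psi_k(\Delta\pi'_k).
\]
Dual feasibility would require $|p_k^i|\le\lambda$. We record the largest violation along the path:
\[
V_k=\max_{l\le k}\max_i\,(|p_l^i|-\lambda)^+,\qquad V=V_{K-1}.
\]
Lemma~\ref{lem:moments} supplies a constant $\chi=\chi(\gamma,L)$ with $\E_kw_k^2\le\chi^2(\E_kw_k)^2$. The \emph{policy-generated residual} is
\begin{equation}
\label{eq:R}
\cR=S(\pi)+B\,\EQ V,\qquad B=\sqrt2\,\chi\,(L+L^3/\lambda).
\end{equation}
The constant $B$ bounds the conditional expected turnover of an optimal policy under $\Q$.

\begin{theorem}[Ledger identity and validity]
\label{thm:valid}
For every policy $\pi'$, with wealth $X'$,
\begin{equation}
\label{eq:ledger}
\EQ\log(X'_K/X_K)=S(\pi)-S(\pi')-\tfrac12\|\pi'-\pi\|^2 .
\end{equation}
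Moreover, with no slack requirement,
\[
G+\tfrac12\|\pi-\pi^\star\|^2\le\cR .
\]
\end{theorem}

\subsection{Tightness}

\begin{theorem}[Dimension-free tightness]
\label{thm:tight}
If $\pi$ has slack $\kappa>0$, then
\[
\cR\le C\Big(\sqrt G+\frac G\kappa\log\frac e\kappa\Big).
\]
The constant does not depend on $n$, $K$, or the filtration.
\end{theorem}

The proof makes one extra trade at the first date on which the violation exceeds a given level. The gain from that trade cannot exceed $G$. This controls the maximum over all dates and assets without a union bound.

A residual that is linear in $G$ is also available, at a price in dimension. It is a stochastic version of the composite gradient mapping of \citet{Nes}.

\begin{proposition}[A dimension-dependent residual]
\label{prop:prox}
Suppose that $\Sigma_k\succeq\sigma_0^2I$ with $\sigma_0>0$, and that $\pi$ has slack $\kappa>0$. Put $\varrho=\sigma_0^2h/16$ and
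\[
\cR'=\EQ\sum_k\max_{d\in\R^n}
\big\{\psi_k(\Delta\pi_k)-\psi_k(\Delta\pi_k+d)-\varrho|d|_2^2\big\}.
\]
Then
\[
G+\tfrac14\|\pi-\pi^\star\|^2\le\cR'\le\frac{CnK}{\kappa\sigma_0^2h}\,G .
\]
\end{proposition}

\section{From the residual to policy-distance and no-trade certificates}

If $\Delta\pi_0^i=0$, call $\lambda-|p_0^i|$ the \emph{no-trade margin} of asset $i$. Decisions at later dates are treated by restarting the problem there. We first record what would follow if $G$ were known.

\begin{proposition}[Value-to-policy transfer]
\label{prop:transfer}
We have $\|\pi-\pi^\star\|\le C\sqrt G$. Suppose also that $\pi$ has slack $\kappa>0$, that $\Delta\pi_0^i=0$, and that
\[
\lambda-|p_0^i|>C\big(\sqrt G+G/\kappa\big).
\]
Then no optimal policy trades asset $i$ at date $0$.
\end{proposition}

The second assertion adapts the paired relaxation of \citet{Huh}. Here the relaxed trade is held to the horizon, so its gain does not shrink with $h$.

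\begin{theorem}[Finite-sample certificates]
\label{thm:sample}
Suppose that the simulator reports $b_k,A_k,\Delta W_k$ and can restart $\pi$ from any visited history. Let $\eps',\alpha\in(0,1/2)$. With at most
\[
CK(\eps')^{-4}\log(nK/\eps')\log(1/\alpha)
\]
simulated paths, one obtains $\overline{\cR}$ and $\widehat p_0$ such that, with probability at least $1-\alpha$,
\[
\cR\le\overline{\cR}\le\cR+\eps',\qquad |\widehat p_0-p_0|_\infty\le\eps'.
\]
On this event, $G\le\overline{\cR}$ and $\|\pi-\pi^\star\|\le(2\overline{\cR})^{1/2}$. If $\pi$ has slack $\kappa>0$, then on the same event no optimal policy trades at date $0$ any asset $i$ with
\[
\Delta\pi_0^i=0,\qquad
\lambda-|\widehat p_0^{\,i}|>\eps'+C\big(\overline{\cR}^{1/2}+\overline{\cR}/\kappa\big).
\]
\end{theorem}

Fix $\kappa>0$, suppose that $G\le\eps$ with $\eps$ small, and take $\eps'=\sqrt\eps$. By Theorem~\ref{thm:tight}, about $K\eps^{-2}$ paths certify a loss of order $\eps^{1/2}$ and a radius of order $\eps^{1/4}$. They also certify all no-trade decisions whose margin exceeds a constant times $\eps^{1/4}$. Validity does not depend on knowing that $G\le\eps$.

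\section{Limits of arbitrary certificates}

\subsection{Checkers and the lower bound}

An \emph{instance} is a market together with a deployed policy. A \emph{checker} is a randomized algorithm that is told everything about the instance except the drift. It receives a witness of $\ell$ bits and may evaluate the drift at up to $t$ adaptively chosen dates and histories. Its computation is otherwise unlimited.

The checker is \emph{sound} for a statement if, whenever the statement is false, it accepts every witness with probability at most $1/3$. It \emph{certifies} the statement in an instance if it accepts some witness with probability at least $2/3$.

The witness may depend on the entire market. For a learned dual, it consists of the frozen network weights, and the checker is the held-out audit. Training cost is not counted. Theorem~\ref{thm:sample} gives a checker with $\ell=0$ and polynomial $t$.

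Fix $\gamma\ge1$, $\lambda\in(0,1]$, and $\eta\in(0,1)$. For $\eps>0$ and $\kappa\in[0,1]$, put
\[
\Phi=\min\{1,\ \sqrt\eps+\eps/\kappa\},\qquad \rho=\eps^\eta\,\Phi,
\]
with $\Phi=1$ when $\kappa=0$. Let $\mathfrak M(\eps,\kappa)$ be the class of instances with the following properties, for a sufficiently large $L=L(\gamma)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Assumption~\ref{ass} holds, $\cK$ is a polyhedron, and $\pi$ is deterministic with slack $\kappa$.
\item The loadings are deterministic, $\Sigma_k\succeq(6\gamma)^{-2}I$, and $b_k^\top\Sigma_k^{-1}b_k\le L$. The drift is a function of finite-valued signals independent of the return shocks.
\item $n\le\eps^{-2\eta}/\Phi$ and $K\le\eps^{-\eta}$.
\item A marked asset is not traded by $\pi$ at date $0$ and has no-trade margin at least $\sqrt\rho$.
\end{enumerate}

\begin{theorem}[The exponents cannot be improved]
\label{thm:lower}
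Consider any one of the statements
\begin{enumerate}[leftmargin=3em]
\item[\textup{(V)}] $G\le\rho$;
\item[\textup{(P)}] $\|\pi-\pi^\star\|\le\sqrt\rho$;
\item[\textup{(F)}] $\pi^\star$ does not trade the marked asset at date $0$.
\end{enumerate}
Call a checker \emph{adequate} if it is sound for this statement on $\mathfrak M(\eps,\kappa)$ and certifies it in every member with $G\le\eps$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item For all $\eps\le\eps_0(\gamma,\lambda,\eta)$ and all $\kappa\in[0,1]$, every adequate checker satisfies
\[
(\ell+2)\,t\ge\exp\big(\eps^{-\eta/30}\big).
\]
\item Let $\gamma,\lambda,\kappa$ be fixed rationals, and give the checker the drift as a Boolean circuit. If a checker is adequate for all small $\eps$ and runs in time polynomial in $1/\eps$ and the instance length, then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{enumerate}
For $\kappa=1$, both parts hold with $\cK=\{|x|_1\le2\}$. For $\kappa=0$, both hold even if certification is required only when $G=0$.
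\end{theorem}

Here $\mathrm{MA}$ is the class of problems with polynomial-length witnesses that can be checked in randomized polynomial time. The equality in (ii) would collapse the polynomial hierarchy. The theorem has three consequences.

First, for fixed $\kappa>0$, $\Phi$ is of order $\sqrt\eps$. Hence the exponent $1/2$ for the loss and the exponent $1/4$ for the radius and the margin are optimal.

Second, the term $G/\kappa$ is necessary. When a position constraint binds, even an exactly optimal policy may have no short certificate of near-optimality.

Third, the factor $n$ in Proposition~\ref{prop:prox} cannot be reduced to $n^{1-\theta}$ for any $\theta\in(0,1)$, even at the price of a power $K^j$. Indeed, for $\kappa=1$ and $\eta\le\theta/(2j+6)$, property (c) gives $n^{1-\theta}K^j\eps\le\rho$.

\subsection{Route games and replication}

A \emph{route game} is played on a directed graph with levels $0,\dots,m$, where $m\ge2$. Level $0$ is a single source and level $m$ is a single sink. Edges of layer $k$ join level $k$ to level $k+1$. Finite-valued signals arrive over time, and those observed by date $k$ determine which edges of layer $k$ are \emph{open}. No signal arrives at date $0$.

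A walker starts at the source and crosses one open edge at each date. The value $\omega$ is the largest probability of reaching the sink. The size $\nu$ is the number of nodes plus the number of edges.

\begin{lemma}[Hard route games]
\label{lem:games}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item For every $r\ge1$, there are two families of route games of size $O(r^4)$, one with $\omega\le1/2$ and one with $\omega=1$. The games differ only in a table $f$, and the open edges at any history depend on at most one entry of $f$. Suppose that a checker reads at most $t$ entries, is sound for the statement $\omega\le1/2$ on these families, and certifies it throughout the first. Then $13(\ell+2)t\ge2^r$.
\item From a quantified Boolean formula one can construct, in polynomial time, a route game whose open edges are computed by a circuit. It has $\omega=1$ if the formula is true and $\omega\le1/2$ otherwise.
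\end{enumerate}
\end{lemma}

The next result turns a route game into the replication question described in the introduction.

\begin{proposition}[Replication market]
\label{prop:market}
Take a route game, $\lambda\in(0,1]$, $\kappa\in[0,1]$, and $0<u\le\lambda/(4\nu^3)$. Put $\xi=mu^2$. There is an instance with properties \textup{(a)} and \textup{(b)}, with $K=2m$ and $n\le2\nu/u^2$, in which the open edges affect only the drift. It has a marked asset that $\pi$ never trades and whose margin is $u/16$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $\omega\le1/2$, then $G\le2\nu\xi\min\{\xi,\kappa\}$.
\item If $\omega=1$, then $G\ge u^2/2$. Every optimal policy satisfies $\|\pi-\pi^\star\|>u/(12\gamma)$ and buys the marked asset at date $0$.
\end{enumerate}
\end{proposition}

\section{Discussion and conclusion}

In the markets studied here, a near-optimal policy with constraint slack supplies its own dual. The resulting certificates lose a square root relative to what the true loss would imply. In the worst case, no efficiently checkable witness recovers that loss. The turnover charge is responsible: for $\lambda=0$ and $\gamma=1$, the problem is myopic and $G$ can be estimated directly, even when constraints bind.

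Learned duals may still do much better on structured markets, and our lower bound does not explain the frictionless pilot of \citet{Huh}. Several cases remain open. We do not determine the best grid-uniform exponent for a fixed number of assets with well-conditioned covariance. The lower bound for small $\kappa$ uses flow constraints rather than the long-only simplex. Terminal liquidation charges, and charges for rebalancing within a period, are not covered.

\clearpage
\begin{center}{\LARGE\bfseries Electronic Companion}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Auxiliary estimates}

For an adapted sequence $(v_l)$ with $|v_l|_1\le2L$, put $M_k(v)=\sum_{l\ge k}v_l^\top A_l\Delta W_l$. Since $x^\top\Sigma_lx\le L|x|_1^2$, successive Gaussian integration gives
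\begin{equation}
\label{eq:gauss}
\E_ke^{s|M_k(v)|}\le2e^{2s^2L^4}\qquad(s\ge0).
\end{equation}

\begin{lemma}[Moments]
\label{lem:moments}
We have $\E_kw_k\ge c$ and $\E_kw_k^{2+1/\gamma}\le C$, with constants depending only on $\gamma$ and $L$. For each fixed $s\ge0$, the quantities $\EQ_ke^{s|M_k(v)|}$ and $\EQ_k\tau_k^s$ are bounded in terms of $(s,\gamma,\lambda,L)$. In particular, $|p_k^i|\le C$.
\end{lemma}

\begin{proof}
Since $\E_k\log(X_K/X_k)\le L^3$, Jensen's inequality gives $\E_kw_k\ge e^{-(\gamma-1)L^3}$. The total drift in \eqref{eq:wealth} is bounded, and $(\gamma-1)(2+1/\gamma)\le2\gamma-1$. Hence
\[
w_k^{2+1/\gamma}\le C\exp\big((2\gamma-1)(\lambda\tau_k+|M_k(\pi)|)\big).
\]
Apply H\"older's inequality with exponents $2\gamma/(2\gamma-1)$ and $2\gamma$, then Assumption~\ref{ass} and \eqref{eq:gauss}. This proves the second bound and supplies $\chi$. The remaining claims follow from $\EQ_k|Z|\le\chi(\E_kZ^2)^{1/2}$.
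\end{proof}

\begin{lemma}[Optimal turnover]
\label{lem:turnover}
An optimal policy exists. The remaining turnover $\tau_k^\star$ of any optimal policy satisfies $\EQ_k\tau_k^\star\le B$.
\end{lemma}

\begin{proof}
Policies form a bounded closed convex subset of $L^2$. Log wealth is concave in the policy, so $J$ is concave. It is continuous by dominated convergence. It is therefore weakly upper semicontinuous and attains its maximum.

Moving to cash at date $k$ gives a sure log return of at least $-\lambda L$, and this can be done on any $\F_k$-event. The conditional log certainty equivalent of $X_K^\star/X_k^\star$ is thus at least $-\lambda L$. By Jensen's inequality it is at most $L^3-\lambda\E_k\tau_k^\star$. Hence
\[
\E_k\tau_k^\star\le B_0:=L+L^3/\lambda\qquad\text{for all }k.
\]
The usual energy argument, based on $(\tau_k^\star)^2\le2\sum_{l\ge k}|\Delta\pi_l^\star|_1\tau_l^\star$, gives $\E_k(\tau_k^\star)^2\le2B_0^2$. Therefore $\EQ_k\tau_k^\star\le\sqrt2\chi B_0=B$.
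\end{proof}

For a policy $\pi'$, put $\delta=\pi'-\pi$, with $\delta_{-1}=0$. Expanding \eqref{eq:wealth} and summing by parts gives
\begin{equation}
\label{eq:path}
\log\frac{X'_K}{X_K}
=\sum_k\delta_k^\top g_k-\lambda(\tau_0'-\tau_0)-\tfrac12\sum_kh\,\delta_k^\top\Sigma_k\delta_k,
\qquad
\sum_k\delta_k^\top g_k=\sum_k\Delta\delta_k^\top N_k .
\end{equation}
Let $\cJ(\Xi)=-(\gamma-1)^{-1}\log\EQ e^{-(\gamma-1)\Xi}$, read as $\EQ\Xi$ when $\gamma=1$. This functional is increasing, and
\[
J(\pi')-J(\pi)=\cJ\big(\log(X'_K/X_K)\big).
\]
Jensen's inequality, together with $\log x\le x-1$ and $e^{-x}\le1-x+\frac12x^2e^{x^-}$, gives
\begin{equation}
\label{eq:twosided}
\EQ\Xi-\frac{\gamma-1}2\,\EQ\big[\Xi^2e^{(\gamma-1)\Xi^-}\big]\le\cJ(\Xi)\le\EQ\Xi .
\end{equation}

\begin{lemma}[One extra trade]
\label{lem:trade}
Suppose that $\pi$ has slack $\kappa$. Let $\theta\le K-1$ be a stopping time, and let $d$ be $\F_\theta$-measurable with $|d|_1\le\kappa$. Then, for a constant $C_1\ge1$,
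\[
G\ge\EQ\big[\psi_\theta(\Delta\pi_\theta)-\psi_\theta(\Delta\pi_\theta+d)-C_1|d|_1^2\big].
\]
\end{lemma}

\begin{proof}
The policy $\pi'_k=\pi_k+d\,\mathbf 1_{\{k\ge\theta\}}$ is feasible. By \eqref{eq:path},
\[
\log(X'_K/X_K)\ge\Xi:=d^\top N_\theta
-\lambda\big(|\Delta\pi_\theta+d|_1-|\Delta\pi_\theta|_1\big)-\tfrac12L^2|d|_1^2 .
\]
Its conditional mean is
\[
\EQ_\theta\Xi=\psi_\theta(\Delta\pi_\theta)-\psi_\theta(\Delta\pi_\theta+d)-\tfrac12L^2|d|_1^2 .
\]
Where $d\ne0$, we have $|\Xi|\le|d|_1\big(C+|M_\theta(d/|d|_1)|\big)$. Apply Lemma~\ref{lem:moments} on each event $\{\theta=k\}$. Since $|d|_1\le1$, it gives $\EQ_\theta[\Xi^2e^{(\gamma-1)\Xi^-}]\le C|d|_1^2$. Now use $G\ge\cJ(\Xi)$ and \eqref{eq:twosided}.
\end{proof}

\section{Full proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

Take $\Q$-expectations in \eqref{eq:path}. Because $\Delta\delta_k$ is $\F_k$-measurable, $N_k$ may be replaced by $p_k$. This proves \eqref{eq:ledger}.

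The upper bound in \eqref{eq:twosided}, applied to $\pi^\star$, gives
\begin{equation}
\label{eq:basic}
G+\tfrac12\|\pi-\pi^\star\|^2\le S(\pi)-S(\pi^\star).
\end{equation}
We have $\psi_k(x)\ge-V_k|x|_1$, and $V_k$ is adapted and nondecreasing. With $V_{-1}=0$, Lemma~\ref{lem:turnover} yields
\[
-S(\pi^\star)\le\EQ\sum_kV_k|\Delta\pi_k^\star|_1
=\EQ\sum_k(V_k-V_{k-1})\,\tau_k^\star\le B\,\EQ V .
\]
Substituting this in \eqref{eq:basic} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}

\emph{The violation.} Fix $v>0$ and put $t=\min\{\kappa,v/(2C_1)\}$. On $\{V>v\}$, let $\theta$ be the first date with $\max_i|p_\theta^i|>\lambda+v$. Let $i$ be the first asset attaining this maximum, and set $d=t\operatorname{sign}(p_\theta^i)e_i$. Off this event, set $\theta=K-1$ and $d=0$. Lemma~\ref{lem:trade} gives
\[
G\ge\Q(V>v)\,(tv-C_1t^2)\ge\Q(V>v)\,tv/2 .
\]
Thus $\Q(V>v)\le4C_1G/v^2$ for $v\le2C_1\kappa$, and $\Q(V>v)\le2G/(\kappa v)$ otherwise. By Lemma~\ref{lem:moments}, $V\le C$, and we may take $C\ge2C_1$. If $G=0$, then $V=0$ almost surely. Otherwise,
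\[
\EQ V\le\sqrt G+\int_{\sqrt G}^\infty\frac{4C_1G}{v^2}\,dv
+\int_{2C_1\kappa}^{C}\frac{2G}{\kappa v}\,dv,
\]
which is at most a constant times $\sqrt G+(G/\kappa)\log(e/\kappa)$.

\emph{The ledger.} For $t\in(0,1]$, the policy $\pi'_k=(1-t)\pi_k+t\pi_{-1}$ is feasible and has turnover $(1-t)\tau_0$. By \eqref{eq:path},
\[
\log(X'_K/X_K)\ge t\,\Xi_1-2L^4t^2,\qquad
\Xi_1=\lambda\tau_0-\sum_k(\pi_k-\pi_{-1})^\top g_k .
\]
Here $\EQ\Xi_1=S(\pi)$. With $M=M_0(\pi-\pi_{-1})$, we have $|\Xi_1|\le C+\lambda\tau_0+|M|$ and $\Xi_1^-\le C+|M|$. Lemma~\ref{lem:moments}, the Cauchy--Schwarz inequality, and \eqref{eq:twosided} give $G\ge tS(\pi)-Ct^2$. Optimizing over $t\in(0,1]$ yields $S(\pi)\le C(\sqrt G+G)$.

Insert both bounds in \eqref{eq:R} and use $\kappa\le1$.\qed

\subsection{Proof of Proposition~\ref{prop:prox}}

Put $\delta=\pi^\star-\pi$. Since $\sum_k|\Delta\delta_k|_2^2\le4\sum_k|\delta_k|_2^2$, we have $\frac14\|\delta\|^2\ge\varrho\,\EQ\sum_k|\Delta\delta_k|_2^2$. Subtracting $\frac14\|\delta\|^2$ from both sides of \eqref{eq:basic} proves the first inequality.

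Let $r_k$ be the maximum at date $k$, and let $d_k$ be its unique maximizer. The problem separates across coordinates, and each coordinate has a nonnegative optimal value. Hence $|d_k^i|\le(\lambda+|p_k^i|)/\varrho\le C/\varrho$.

Take $t=c\kappa\varrho/n$, with $c$ so small that $t\le1$, $t|d_k|_1\le\kappa$, and $C_1nt\le\varrho$. Apply Lemma~\ref{lem:trade} with $\theta=k$ and $d=td_k$. Convexity of $\psi_k$ and $|d_k|_1^2\le n|d_k|_2^2$ give $G\ge t\,\EQ r_k$. Summing over $k$ proves the second inequality.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

\emph{Distance.} Let $\delta=\pi^\star-\pi$ and $D=\sum_kh\,\delta_k^\top\Sigma_k\delta_k\le4L^4$. Put $\Xi=\log(X_K^\star/X_K)$. The midpoint of $\pi$ and $\pi^\star$ has log wealth at least $\log X_K+\Xi/2+D/8$. Therefore
\[
\cJ(\Xi/2+D/8)\le G=\cJ(\Xi).
\]
Concavity of $\cJ$ gives $\cJ(D/4)\le G$. For $\gamma>1$,
\[
\cJ(D/4)\ge\frac{\EQ\big[1-e^{-(\gamma-1)D/4}\big]}{\gamma-1}\ge c\,\EQ D,
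\]
because $D$ is bounded. For $\gamma=1$ the same bound is immediate. Thus $\|\delta\|^2\le CG$.

\emph{No trade.} Let $\mu=\lambda-|p_0^i|>0$. Suppose that an optimal policy makes a trade of sign $s\in\{-1,1\}$ in asset $i$ at date $0$. Define $\widetilde J$ by replacing the single charge $\lambda|\Delta\pi_0'^{\,i}|$ with $\lambda s\,\Delta\pi_0'^{\,i}$. This functional is concave. It agrees with $J$ on an initial piece of every segment starting at $\pi^\star$, because date-$0$ trades are deterministic. Hence $\pi^\star$ maximizes $\widetilde J$, and $\widetilde J\le J(\pi)+G$ on all policies.

For $0<t\le\kappa$, take $\pi'_k=\pi_k-ts\,e_i$ at every date $k\ge0$. Under $\widetilde J$, this lowers the cost by $\lambda t$. The calculation in Lemma~\ref{lem:trade} gives
\[
G\ge t(\lambda-sp_0^i)-C_1t^2\ge t\mu-C_1t^2 .
\]
Choosing $t=\min\{\kappa,\mu/(2C_1)\}$ yields $\mu\le\max\{2\sqrt{C_1G},\,2G/\kappa\}$. This contradicts the assumed margin.\qed

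\subsection{Proof of Theorem~\ref{thm:sample}}

We have $p_k^i=\E_k[w_kN_k^i]/\E_kw_k$. By Lemma~\ref{lem:moments} and H\"older's inequality, both integrands have conditional second moments at most $C$, and the denominator is at least $c$. By Chebyshev's inequality, a ratio of averages over $C(\eps')^{-2}$ restarts is within $\eps'$ of $p_k^i$ with probability at least $3/4$. Coordinatewise medians of $C\log(n/\alpha')$ such ratios estimate all of $p_k$ within $\eps'$, except with probability $\alpha'$.

Next, $\cR=\E[w_0Z]/\E w_0$, where
\[
Z=\sum_k\psi_k(\Delta\pi_k)+BV,\qquad |Z|\le C(1+\tau_0).
\]
The variables $w_0$, $w_0Z$, and $w_0\tau_0$ have bounded second moments. Draw $I=\lceil C(\eps')^{-2}\rceil$ outer paths. With probability at least $7/8$, the $w_0$-weighted average of $Z$ is within $\eps'$ of $\cR$, and that of $\tau_0+B$ is at most $C$.

Estimate every $p_k$ on these paths with $\alpha'=1/(8IK)$. If all estimates succeed, each $Z$ changes by at most $\eps'(\tau_0+B)$. The resulting estimate of $\cR$ thus has error at most $C\eps'$ with probability at least $3/4$.

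Take the median of $C\log(1/\alpha)$ independent repetitions and add the error bound. Estimate $p_0$ separately with failure probability $\alpha/2$. Rescaling $\eps'$ gives the stated accuracy and budget. The certificates follow from Theorem~\ref{thm:valid} and Proposition~\ref{prop:transfer}.\qed

\subsection{Proof of Lemma~\ref{lem:games}}

Both constructions use a prime field $\mathbb F_q$, a degree bound $d$, and $m=2r+1$. The source carries an initial \emph{claim} $c_0\in\mathbb F_q$. For $1\le j\le r$, level $2j-1$ consists of the polynomials $P$ of degree at most $d$, and level $2j$ consists of the claims $c\in\mathbb F_q$. Consecutive levels are completely joined. An independent uniform signal $y_j\in\mathbb F_q$ arrives at date $2j-1$. Given maps $I_j$ and $f$, the open edges are
\[
\begin{array}{lll}
\text{layer }2j-2:& c\to P&\text{if }I_j(P;y_1,\dots,y_{j-1})=c,\\
\text{layer }2j-1:& P\to c&\text{if }P(y_j)=c,\\
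\text{layer }2r:& c\to\text{sink}&\text{if }f(y_1,\dots,y_r)=c.
\end{array}
\]
The walker chooses $P$ before seeing $y_j$. The size is $O(rq^{d+2})$.

\paragraph{Part (i).}
Take $d=1$, $2r\le q\le4r$, and $c_0=0$. Let $I_j(P)$ be the slope of $P$. A \emph{labeling} assigns $\beta_y\in\mathbb F_q$ to each sequence $y$ of length at most $r$. We require that, whenever $y$ has length below $r$, the map $z\mapsto\beta_{(y,z)}$ be affine with slope $\beta_y$. Labelings form a vector space. The table $f$ lists the labels of the leaves, which are the sequences of length $r$.

If $\beta_\varnothing=0$, the walker always chooses the true affine map, so $\omega=1$. If $\beta_\varnothing=1$, the initial claim differs from the label. While claim and label differ, the chosen map and the true map have different slopes, so they agree at exactly one point. Hence $\omega\le r/q\le1/2$. These are the two families.

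For any set of fewer than $2^r$ leaves, some labeling has $\beta_\varnothing=1$ and vanishes on that set. This is trivial for $r=0$. In general, at most one child of the root has $2^{r-1}$ or more of the given leaves below it. Call it $z_0$, choosing any child if there is none. Put $\beta_{(z)}=z-z_0$ and use the zero labeling below $z_0$. Below each other child, use the appropriate multiple of a labeling given by induction.

Adding this labeling is a bijection between the two families that preserves the given leaves. Thus, under the uniform law on labelings, any fewer than $2^r$ entries of $f$ have the same distribution in both families. Every algorithm making fewer than $2^r$ adaptive queries therefore has the same average acceptance probability on both.

Now repeat the checker $13(\ell+2)$ times with the same witness and take a majority. By Hoeffding's inequality, the error falls to at most $2^{-\ell-2}$. Run this procedure with a uniformly random witness. It accepts with probability at least $\frac34\,2^{-\ell}$ when $\beta_\varnothing=1$, and at most $\frac14\,2^{-\ell}$ when $\beta_\varnothing=0$. Hence $13(\ell+2)t\ge2^r$.

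\paragraph{Part (ii).}
We use the form of Shamir's protocol given by \citet{Shen}. Suppose that the matrix of a prenex formula is arithmetized by an efficiently computable polynomial of degree at most $d\ge2$ in each variable. The protocol has polynomially many rounds $r$ and starts from the claim $1$.

In each round, the prover sends a univariate polynomial $P$ of degree at most $d$. Depending on the round, the verifier compares the current claim with
\[
P(0)P(1),\qquad 1-(1-P(0))(1-P(1)),\qquad\text{or}\qquad aP(1)+(1-a)P(0),
\]
where $a$ is an earlier challenge. It then draws $y_j$ uniformly and makes $P(y_j)$ the new claim. The last claim is compared with a value of the matrix polynomial determined by the challenges. For a true formula, some prover always passes. For a false formula, every prover passes with probability at most $dr/q$.

This is a route game of the above form. To make its size polynomial, we arrange that $d=3$. Start with a matrix in conjunctive normal form. Replace the occurrences of each variable by new innermost existential variables, and tie these copies to the original by a cycle of implications. Each variable now occurs at most three times. The product of the clause polynomials therefore has degree at most $3$ in each variable. Finally, choose a prime $q\in[6r,12r]$.\qed

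\subsection{Proof of Proposition~\ref{prop:market}}

Call the edges of layer $0$ \emph{entry} edges and those of layer $m-1$ \emph{exit} edges. For a real vector $z$ indexed by edges, let $a(z)$ and $s(z)$ be its sums over entry and exit edges. For an inner node $v$, let $\partial_v(z)$ be the outflow minus the inflow. Sums over $v$ range over inner nodes. Then
\begin{equation}
\label{eq:flow}
s(z)=a(z)+\sum_v\partial_v(z).
\end{equation}

\paragraph{Construction.}
Set
\[
T=2,\quad K=2m,\quad h=\frac1m,\quad \sigma_0=\frac1{6\gamma},\quad
H=\lceil u^{-2}\rceil,\quad \zeta=6\xi,\quad \mu=\frac u{16}.
\]
The bound on $u$ gives
\begin{equation}
\label{eq:small}
\zeta\le\lambda,\qquad \mu\le\lambda,\qquad 2mu\le1,\qquad
\frac u2\le\frac\lambda K,\qquad 2\nu\xi^2\le\frac{u^2}8 .
\end{equation}
There is a basket of $H$ assets for each edge, a \emph{benchmark} basket of $H$ assets, and one marked asset $\diamond$. Thus $n\le H\nu\le2\nu/u^2$. The signals of the game are independent of all Gaussian shocks, and together they generate the filtration.

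Every asset has its own idiosyncratic shock with volatility $\sigma_0$ in every period. In the periods $k\ge m$, there are also independent factors.
\begin{itemize}[leftmargin=1.6em]
\item Every basket asset has loading $1$ on a market factor.
\item Each inner node has a factor. Assets of edges leaving the node have loading $1$, and assets of edges entering it have loading $-1$.
\item On one further factor, assets of entry edges have loading $2mu$ and asset $\diamond$ has loading $-1$.
\end{itemize}

The deployed policy has $\pi_k=0$ for $-1\le k<m$. For $k\ge m$, it holds weight $1/H$ in each benchmark asset and nothing else. The drift is $b_k=\gamma\Sigma_k\pi_k+\alpha_k$, where $\alpha_k$ is given by the following table.
\begin{center}
\begin{tabular}{lcc}
\toprule
Asset & $k<m$ & $k\ge m$\\
\midrule
Edge $e$ in layer $j$ & $(\zeta/h)\mathbf 1\{k=j,\ e\text{ open}\}$
& $\lambda-\zeta+\xi\,(2\cdot\mathbf 1_{\rm exit}-\mathbf 1_{\rm entry})$\\
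Benchmark & $0$ & $\lambda$\\
Marked asset & $(\lambda-\mu)/2$ & $(\lambda-\mu)/2$\\
\bottomrule
\end{tabular}
\end{center}
Applying $\partial_v$ to basket totals, define
\[
\cK=\{x:\ |x|_1\le2,\ \ \partial_v(x)\le\kappa\text{ for every inner node }v\}.
\]
For $\kappa=1$, omit the node constraints.

The deployed policy has slack $\kappa$ and total turnover $1$. Also $\Sigma_k\succeq\sigma_0^2I$, $\Sigma_k^{ii}\le5$, and $|b_k^i|\le5\gamma+2$.

To bound the Sharpe ratio, write $\alpha_k=A_k\vartheta_k$ as follows. Give the market factor the price $\lambda$ when $k\ge m$, and assign the rest to the idiosyncratic shocks. Each edge asset needs a coefficient of size at most $8m^2u^2/\sigma_0$. The squares of these coefficients sum to at most $128\nu^5u^2/\sigma_0^2\le8/\sigma_0^2$. The marked asset needs at most $1/(2\sigma_0)$. Hence $b_k^\top\Sigma_k^{-1}b_k\le|\gamma A_k^\top\pi_k+\vartheta_k|_2^2$ is bounded in terms of $\gamma$. Properties (a) and (b) follow.

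The deployed wealth does not depend on the signals. Under $\Q$, the signals therefore keep their law and remain independent of the shocks, while $\Delta W_k$ acquires the mean $(1-\gamma)hA_k^\top\pi_k$. Thus $\EQ_kg_k=h\alpha_k$. In particular,
\[
p_k^\diamond=(\lambda-\mu)(1-k/K),
\]
so the marked asset has margin $\mu=u/16$.

\paragraph{An upper bound for every competitor.}
For a policy $\pi'$ with $\delta=\pi'-\pi$, equations \eqref{eq:path} and \eqref{eq:twosided} give
\begin{equation}
\label{eq:jensen}
J(\pi')-J(\pi)\le\EQ\Big[\sum_kh\,\alpha_k^\top\delta_k-\lambda(\tau_0'-1)
-\tfrac12\sum_kh\,\delta_k^\top\Sigma_k\delta_k\Big].
\end{equation}
Let $z^e$ be the total weight of $\pi'$ in basket $e$, averaged over the periods $k\ge m$. Define $z^{\rm b}$ and $z^\diamond$ likewise for the benchmark and the marked asset, and write $z=(z^e)_e$. For an edge $e$ of layer $j$, let $\bar x^e$ be the basket's total weight in period $j$, and put
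\[
x^e=\mathbf 1\{e\text{ open}\}\,(\bar x^e)^+ .
\]
We bound the drift and cost terms of \eqref{eq:jensen} basket by basket.

The turnover in basket $e$ is at least $|\bar x^e|+|z^e-\bar x^e|$. Apart from its entry or exit term, the basket contributes at most
\[
\zeta\mathbf 1\{e\text{ open}\}\bar x^e+(\lambda-\zeta)z^e
-\lambda|\bar x^e|-\lambda|z^e-\bar x^e|
\le-\zeta|z^e-x^e|.
\]
Indeed, if $e$ is open and $\bar x^e\ge0$, the left side equals $(\lambda-\zeta)(z^e-x^e)-\lambda|z^e-x^e|$. Otherwise $x^e=0$, and the left side is at most $(\lambda-\zeta)z^e-\lambda|z^e|$.

The benchmark contributes at most $\lambda(z^{\rm b}-1)-\lambda(|z^{\rm b}|-1)\le0$.

The marked asset contributes
\[
\Pi=\sum_k\big(p_k^\diamond\,\Delta\pi_k'^{\,\diamond}-\lambda|\Delta\pi_k'^{\,\diamond}|\big)\le0 .
\]
If $\pi'$ does not buy it at date $0$, every term is at most $-(\lambda/K)|\Delta\pi_k'^{\,\diamond}|$. In that case $\Pi\le-(\lambda/K)|z^\diamond|$.

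Finally, convexity over the periods $k\ge m$ gives
\begin{equation}
\label{eq:risk}
\sum_kh\,\delta_k^\top\Sigma_k\delta_k
\ge\sum_v\partial_v(z)^2+\big(2mu\,a(z)-z^\diamond\big)^2+\sigma_0^2(z^\diamond)^2 .
\end{equation}
Combining these estimates,
\begin{equation}
\label{eq:master}
\begin{aligned}
J(\pi')-J(\pi)\le\EQ\Big[&\xi\big(2s(z)-a(z)\big)-\zeta|z-x|_1-\tfrac12\sum_v\partial_v(z)^2\\
&-\tfrac12\big(2mu\,a(z)-z^\diamond\big)^2+\Pi\Big].
\end{aligned}
\end{equation}

\paragraph{The case $\omega\le1/2$.}
For a node $v$ of level $k$, let $\varphi(v)\in[0,1]$ be the best probability of reaching the sink from $v$, given the signals up to date $k$. Thus $\varphi=\omega$ at the source and $\varphi=1$ at the sink. If an edge $e=(v,v')$ of layer $k$ is open, then $\EQ_k\varphi(v')\le\varphi(v)$. The flow $x^e$ is nonnegative, $\F_k$-measurable, and zero on closed edges. Hence
\[
0\ge\EQ\sum_{e=(v,v')}x^e\big(\varphi(v')-\varphi(v)\big)
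=\EQ\Big[s(x)-\omega\,a(x)-\sum_v\varphi(v)\,\partial_v(x)\Big].
\]
Since $a(x)\ge0$ and $\omega\le1/2$,
\[
\EQ[2s(x)-a(x)]\le2\,\EQ\sum_v\partial_v(x)^+ .
\]
Replacing $x$ by $z$ changes each of $2s-a$ and $\sum_v\partial_v^+$ by at most $2|z-x|_1$. Therefore
\[
\EQ[2s(z)-a(z)]\le\EQ\Big[2\sum_v\partial_v(z)^++6|z-x|_1\Big].
\]
As $\zeta=6\xi$, inequality \eqref{eq:master} gives
\[
J(\pi')-J(\pi)\le\EQ\sum_v\Big(2\xi\,\partial_v(z)^+-\tfrac12\partial_v(z)^2\Big).
\]
Each summand is at most $2\xi^2$. When the node constraints are present, $\partial_v(z)\le\kappa$, so it is also at most $2\xi\kappa$. When they are omitted, $\kappa=1\ge\xi$. This proves (i).

\paragraph{The case $\omega=1$.}
Fix a walker who always reaches the sink. Define $\pi'$ as follows. At each date $k<m$, buy weight $1/m$ in the basket of the walker's edge, split equally among its assets. At date $0$, also buy weight $2u$ in the marked asset. Hold everything to the horizon, and never buy the benchmark. This policy is feasible, because $|\pi'_k|_1\le1+2u$ and $\partial_v(\pi'_k)\le0$.

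Given the signals, its log wealth is Gaussian. Its conditional log certainty equivalent exceeds $J(\pi)$ by exactly
\[
\sum_kh\,\alpha_k^\top\delta_k-\lambda(\tau_0'-1)-\frac\gamma2\sum_kh\,\delta_k^\top\Sigma_k\delta_k .
\]
The first two terms sum to $\xi/m-2u\mu=7u^2/8$. For $k\ge m$, all factor exposures of $\delta_k$ vanish. At every date, $|\delta_k|_2^2\le2/H+4u^2\le6u^2$. The last term is thus at most $6\gamma\sigma_0^2u^2\le u^2/6$ in absolute value. These bounds hold for every signal path, so $G\ge u^2/2$.

Now apply \eqref{eq:master} to an optimal policy. By \eqref{eq:flow}, $2s-a=a+2\sum_v\partial_v$. Use $2\xi t-t^2/2\le2\xi^2$ and \eqref{eq:small}, and write $Y=2mu\,a(z)$, so that $\xi a(z)=uY/2$. Then
\begin{equation}
\label{eq:last}
\frac{u^2}2\le G\le\frac{u^2}8+\EQ\Big[\frac u2\,Y-\frac12(Y-z^\diamond)^2+\Pi\Big].
\end{equation}

Suppose that this policy does not buy the marked asset at date $0$. Then $\Pi\le-\frac u2|z^\diamond|$ by \eqref{eq:small}. The integrand in \eqref{eq:last} is at most
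\[
\frac u2(Y-z^\diamond)-\frac12(Y-z^\diamond)^2\le\frac{u^2}8 .
\]
This gives $G\le u^2/4$, a contradiction.

Inequality \eqref{eq:last} also gives $\EQ Y\ge3u/4$. By \eqref{eq:risk} and $\sigma_0\le1$,
\[
\|\pi-\pi^\star\|^2\ge\EQ\big[(Y-z^\diamond)^2+\sigma_0^2(z^\diamond)^2\big]
\ge\frac{\sigma_0^2}2\,\EQ Y^2\ge\frac{9\sigma_0^2u^2}{32}>\Big(\frac u{12\gamma}\Big)^2 .
\]
This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take any route game of size $\nu\le\eps^{-\eta/7}$, and choose a rational $u$ with
\[
\frac{\lambda\sqrt\Phi}{8\nu^3}\le u\le\frac{\lambda\sqrt\Phi}{4\nu^3}.
\]
Form the market of Proposition~\ref{prop:market}. For $\eps\le\eps_0(\gamma,\lambda,\eta)$, we have
\[
u\ge16\gamma\sqrt\rho,\qquad
n\le\frac{128\nu^7}{\lambda^2\Phi}\le\frac{\eps^{-2\eta}}\Phi,\qquad
K\le2\nu\le\eps^{-\eta}.
\]
The instance therefore belongs to $\mathfrak M(\eps,\kappa)$.

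If $\kappa\ge\sqrt\eps$, then $\Phi^2\le4\eps$. Otherwise $\Phi\kappa\le2\eps$. Since $\xi\le\Phi/(16\nu^5)$, the case $\omega\le1/2$ gives
\[
G\le\tfrac18\Phi\min\{\Phi,\kappa\}\le\eps,
\]
with $G=0$ when $\kappa=0$. In the case $\omega=1$, Proposition~\ref{prop:market}(ii) and $u\ge16\gamma\sqrt\rho$ show that (V), (P), and (F) are all false. An adequate checker thus certifies its statement when $\omega\le1/2$, and accepts every witness with probability at most $1/3$ when $\omega=1$.

For (i), use Lemma~\ref{lem:games}(i) with $r=\lfloor\eps^{-\eta/29}\rfloor$. Then $\nu=O(r^4)\le\eps^{-\eta/7}$ for small $\eps$. The resulting instances share everything but the drift, and a drift evaluation reads at most one entry of $f$. Hence, for small $\eps$,
\[
(\ell+2)t\ge2^r/13\ge\exp(\eps^{-\eta/30}).
\]

For (ii), apply Lemma~\ref{lem:games}(ii) to a given formula. Choose $\eps$ inverse polynomial in its length, small enough that $\eps\le\eps_0$ and $\nu\le\eps^{-\eta/7}$. The market can then be written down in polynomial time, with rational loadings and a circuit for the drift. An adequate polynomial-time checker is an $\mathrm{MA}$ protocol for the false quantified Boolean formulas. That language is $\mathrm{PSPACE}$-complete, so $\mathrm{PSPACE}=\mathrm{MA}$.\qed

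\end{document}
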